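\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for the regularized higher-order Taylor approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main convergence theorem of Nabou and Necoara for their regularized higher-order Taylor approximation (RHOTA) algorithm, and of its refinement under the Kurdyka--{\L}ojasiewicz (KL) property. Both follow by substitution in one inequality that contains a free point. Substituting the next iterate gives the rate $\mathcal O(k^{-p/(p+1)})$ to near-stationary points, with the original constants. Substituting a proximal point gives the KL rates, with no auxiliary lemma on recurrences. The argument uses neither convexity nor continuity of the objective, and it also yields a smaller constant in the global rate.
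\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n} f(x):=g(F(x))+h(x),
\end{equation}
in which $F:\mathbb R^n\to\mathbb R^m$ has a Lipschitz derivative of order $p\ge1$, $g$ is Lipschitz, and $h$ is proper and lower semicontinuous (lsc). Constrained nonlinear least-squares and exact penalty problems are the standard examples. The RHOTA algorithm of Nabou and Necoara \cite{NN25} minimizes, inexactly, a regularized model in which $F$ is replaced by its Taylor polynomial. Their main theorem \cite[Theorem 4.3]{NN25} states that the iterates lie close to auxiliary points whose smallest subgradient norm over the first $k$ steps is $\mathcal O(k^{-p/(p+1)})$. In \cite[Section 4.2]{NN25} it is refined to rates in function values under the KL property. We prove both results in full. The criticality measure bound in \cite{NN25} is a separate result with a different hypothesis, and we do not treat it.

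\medskip\noindent\textbf{Earlier analyses:}
For $p=1$, RHOTA is the regularized Gauss--Newton method \cite{Nes07,DP19}. Subgradients at the iterates need not tend to zero, so stationarity is certified at a nearby point. That point comes from Ekeland's principle in \cite{DIL21} and from the proximal map in \cite{DP19,DD19}. The higher-order proximal sequence and the accuracy condition used below are taken from \cite{NN24,NN25}. The analysis in \cite{NN25} first derives a rate for the step lengths, and then compares step lengths through a chain of five inequalities. For the KL rates it adds a lemma on limit points, a second chain of seven inequalities, and a recurrence lemma from \cite{NN24}. The revised version of \cite{NN25} allows nonconvex $h$ and keeps the same proof of Theorem 4.3.

Bounding the new function value by a Moreau envelope of $f$ is an older idea, used by Nesterov and Polyak \cite{NP06} and in \cite{Nes07}. See \cite{KA26} for recent envelope bounds for exact tensor steps. Our key inequality is an inexact bound of this type, in which a remainder term is kept.

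\medskip\noindent\textbf{Contributions:}
The simplification consists of the following.

\smallskip\noindent(i) One three-point inequality (Lemma \ref{lem}) replaces both chains. The main theorem follows from one substitution and a telescoping sum. For this theorem the gain is one of economy: the original proof is already short, and ours combines the same elementary estimates in fewer steps.

\smallskip\noindent(ii) The larger saving is under the KL property. A second substitution leads to an explicit recursion, so the recurrence lemma is not needed. Of the lemma on limit points we need only that $f$ is constant on them. This is a third substitution, and it removes the assumption that $f$ is continuous.

\smallskip\noindent(iii) Averaging two substitutions improves the constant in the global rate. For exact steps, the new constant stays bounded as the regularization parameter decreases to its threshold.

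\medskip\noindent\textit{Content.}
Section 2 collects standard facts, Section 3 recalls the algorithm and its hypotheses, and Section 4 contains the proofs.

\section{Notations and preliminaries}
All vector norms are Euclidean. We write $T_p^\phi(\cdot\,;x)$ for the Taylor polynomial of order $p$ of $\phi$ at $x$, taken componentwise for maps. If the $p$th derivative of $\phi:\mathbb R^n\to\mathbb R$ is $L_p^\phi$-Lipschitz, then Taylor's formula gives (see, e.g., \cite{Nes21})
\begin{equation}\label{taylor}
|\phi(y)-T_p^\phi(y;x)|\le \frac{L_p^\phi}{(p+1)!}\|y-x\|^{p+1}\qquad\forall x,y\in\mathbb R^n.
\end{equation}
For a proper function $f$, let $S_f(y):=\dist(0,\partial f(y))$, where $\partial f$ is the limiting subdifferential. By definition \cite[Definition 8.3]{RW98}, $\partial f(y)$ contains every $\xi$ such that $f(z)\ge f(y)+\langle \xi,z-y\rangle+o(\|z-y\|)$. If $\psi$ is differentiable and $y$ minimizes $f+\psi$, then $\xi=-\nabla\psi(y)$ is such a vector, so
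\begin{equation}\label{fermat}
S_f(y)\le\|\nabla\psi(y)\|.
\end{equation}
Finally, suppose that $f$ equals a constant $f_*$ on a compact set $\Omega$. Then $f$ has the \textit{KL property} on $\Omega$ with parameter $q>0$ if, for some $\sigma,\epsilon>0$,
\begin{equation}\label{kl}
f(y)-f_*\le\sigma S_f(y)^q\qquad\text{whenever } \dist(y,\Omega)\le\epsilon \text{ and } f(y)<f_*+\epsilon.
\end{equation}
We have omitted the customary restriction $f(y)>f_*$, because the inequality is trivial when $f(y)\le f_*$.

\section{Regularized higher-order Taylor approximation method}
In this section, we recall the setting of \cite{NN25}, leaving out convexity of $g$ and $h$ and existence of a minimizer.

\begin{assumption}\label{as}
The data of \eqref{problem} satisfy:
\begin{enumerate}
\item For $i=1:m$, the $p$th derivative of the component $F_i$ exists and is $L_p^i$-Lipschitz on $\mathbb R^n$.
\item $g:\mathbb R^m\to\mathbb R$ is $L_g$-Lipschitz, and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lsc.
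\item $f\ge f^*$ on $\mathbb R^n$ for some $f^*\in\mathbb R$.
\end{enumerate}
\end{assumption}

Put $L:=L_g\|(L_p^1,\dots,L_p^m)\|$ and fix $M>L$. The regularizer and the model at an iterate $x_k$ are
\[
\omega_k(y):=\frac{\|y-x_k\|^{p+1}}{(p+1)!},\qquad
s_k(y):=g\big(T_p^F(y;x_k)\big)+M\omega_k(y)+h(y).
\]
By \eqref{taylor}, $|g(F(y))-g(T_p^F(y;x_k))|\le L\omega_k(y)$. Hence
\begin{equation}\label{sandwich}
f+a\,\omega_k\le s_k\le f+b\,\omega_k,\qquad\text{where } a:=M-L>0,\quad b:=M+L.
\end{equation}

\noindent\textbf{Algorithm RHOTA} \cite{NN25}\textbf{.} Start from $x_0\in\dom f$. For $k\ge0$, choose an approximate minimizer $x_{k+1}$ of $s_k$ such that
\begin{equation}\label{accept}
s_k(x_{k+1})\le s_k(x_k)=f(x_k).
\end{equation}

The accuracy required in \cite[Theorem 4.3]{NN25} is that, for fixed $\mu>b$ and $\delta\ge0$ and all $k\ge0$,
\begin{equation}\label{inexact}
s_k(x_{k+1})-\min_{\|y-x_k\|\le D_k}s_k(y)\le\delta\,\omega_k(x_{k+1}),\qquad
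D_k:=\Big(\tfrac{(p+1)!}{\mu}\big(f(x_k)-f^*\big)\Big)^{\frac1{p+1}}.
\end{equation}

\section{Convergence analysis of RHOTA}
In this section, we prove the three-point inequality and deduce the two theorems from it. Let $y_{k+1}$ be any minimizer of
\[
P_k:=f+\mu\,\omega_k.
\]
One exists because $P_k$ is proper, lsc and coercive. We abbreviate
\[
u_k:=\omega_k(x_{k+1}),\qquad v_k:=\omega_k(y_{k+1}),\qquad d_k:=f(x_k)-f(x_{k+1}).
\]
By \eqref{sandwich} and \eqref{accept}, $f(x_{k+1})+au_k\le f(x_k)$, that is,
\begin{equation}\label{descent}
a u_k\le d_k.
\end{equation}

\begin{lemma}\label{lem}
Suppose that Assumption \ref{as} holds, that $M>L$, $\mu>M+L$ and $\delta\ge0$, and that the RHOTA iterates satisfy \eqref{inexact}. Then, for all $k\ge0$,
\begin{equation}\label{key}
f(x_{k+1})+(a-\delta)u_k+(\mu-b)v_k\le f(z)+\mu\,\omega_k(z)\qquad\forall z\in\mathbb R^n.
\end{equation}
\end{lemma}

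\begin{proof}
Since $f^*+\mu v_k\le P_k(y_{k+1})\le P_k(x_k)=f(x_k)$, the point $y_{k+1}$ lies in the ball in \eqref{inexact}. Therefore
\[
f(x_{k+1})+(a-\delta)u_k
\overset{\eqref{sandwich}}{\le} s_k(x_{k+1})-\delta u_k
\overset{\eqref{inexact}}{\le} s_k(y_{k+1})
\overset{\eqref{sandwich}}{\le} P_k(y_{k+1})-(\mu-b)v_k,
\]
and $P_k(y_{k+1})\le P_k(z)$.
\end{proof}

\subsection{Global convergence rate}
The main theorem of \cite{NN25} comes from the choice $z=x_{k+1}$.

\begin{theorem}[{\cite[Theorem 4.3]{NN25}}]\label{main}
Under the assumptions of Lemma \ref{lem}, put $L_\mu:=\frac{\mu+\delta+L-M}{\mu-(M+L)}$. Then, for all $k\ge0$:
\begin{enumerate}
\item $\|y_{k+1}-x_k\|^{p+1}\le L_\mu\|x_{k+1}-x_k\|^{p+1}$.
\item $\displaystyle \min_{j=0:k}S_f(y_{j+1})^{\frac{p+1}{p}}\le
\frac{L_\mu(f(x_0)-f^*)}{k+1}\Big(\frac{\mu}{p!}\Big)^{\frac{p+1}{p}}\frac{(p+1)!}{M-L}$.
\end{enumerate}
\end{theorem}

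\begin{proof}
For $z=x_{k+1}$ the function values in \eqref{key} cancel. What remains is $(\mu-b)v_k\le(\mu-a+\delta)u_k$, which is the first assertion. Next, \eqref{fermat} with $\psi=\mu\omega_k$ gives $S_f(y_{k+1})\le\frac{\mu}{p!}\|y_{k+1}-x_k\|^p$. Thus, with $\kappa:=(p+1)!\,(\mu/p!)^{(p+1)/p}$,
\begin{equation}\label{onestep}
S_f(y_{k+1})^{\frac{p+1}{p}}\le\kappa v_k\le\kappa L_\mu u_k\overset{\eqref{descent}}{\le}\frac{\kappa L_\mu}{a}\,d_k.
\end{equation}
The second assertion follows because $d_0+\dots+d_k\le f(x_0)-f^*$.
\end{proof}

The next two remarks concern the constants and are not used later.

\begin{remark}
The constant in the second assertion can be lowered. Average \eqref{key} at $z=x_k$ and at $z=x_{k+1}$, with weights $1-a/\mu$ and $a/\mu$. The terms $au_k$ cancel, and we obtain
\[
(\mu-b)v_k\le\Big(1-\frac a\mu\Big)d_k+\delta u_k
\overset{\eqref{descent}}{\le}\Big(\frac{\mu-a}{\mu}+\frac\delta a\Big)d_k.
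\]
So the factor $L_\mu/(M-L)$ in the rate may be replaced by the strictly smaller number $\frac1{\mu-b}\big(\frac{\mu-a}{\mu}+\frac{\delta}{a}\big)$. For $\delta=0$ this number is $L_\mu/\mu$. In that case \eqref{descent} is not used, and the rate holds even for $M=L$.
\end{remark}

\begin{remark}
The constant in the first assertion cannot be lowered under Assumption \ref{as}, which allows nonconvex $h$. Take $n=m=1$, $x_0=0$, $g(t)=t$ and $F(x)=Lx|x|^p/(p+1)!$, so that $T_p^F(\cdot\,;0)=0$. With $\tau:=L_\mu^{1/(p+1)}$, let $h=-F-\mu\omega_0$ on $\{-\tau,0,1\}$ and $h=+\infty$ elsewhere. Then $P_0$ vanishes at $-\tau$, $0$ and $1$, while $(p+1)!\,s_0$ takes the values $a-\mu-\delta$, $0$ and $a-\mu$ there. Hence $x_1=1$ and $y_1=-\tau$ are admissible, and they give equality.
\end{remark}

\subsection{Improved convergence rate under KL}
The rates in function values come from the choice $z=y_{k+1}$. By \eqref{descent}, the values $f(x_k)$ decrease to a limit $f_*\ge f^*$. Let $\Omega$ denote the set of limit points of $(x_k)_{k\ge0}$.

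\begin{theorem}[{\cite[Section 4.2]{NN25}}, there for continuous $f$]\label{klthm}
Under the assumptions of Lemma \ref{lem}, suppose that $(x_k)_{k\ge0}$ is bounded. Then $f=f_*$ on $\Omega$. If $f$ also has the KL property \eqref{kl} on $\Omega$, then for all large $k$:
\begin{enumerate}
\item For $q\ge\frac{p+1}{p}$, we have $f(x_{k+1})-f_*\le(1-c)(f(x_k)-f_*)$ with a constant $c\in(0,1)$.
\item For $q<\frac{p+1}{p}$, we have $f(x_k)-f_*=\mathcal O\big(k^{-\frac{pq}{p+1-pq}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{onestep}, the quantities $u_k$, $v_k$ and $S_f(y_{k+1})^{(p+1)/p}$ are $\mathcal O(d_k)$, and $d_k\to0$. Take $z\in\Omega$ in \eqref{key} and pass to the limit along a subsequence on which $x_k\to z$. This gives $f_*\le f(z)$, and lower semicontinuity gives $f(z)\le f_*$.

Boundedness implies $\dist(x_k,\Omega)\to0$, and hence $\dist(y_{k+1},\Omega)\to0$ because $v_k\to0$. Also $f(y_{k+1})\le P_k(x_k)=f(x_k)\to f_*$. So there is $k_0$ such that, for $k\ge k_0$, inequality \eqref{kl} applies at $y_{k+1}$ and $d_k\le1$. Put $\Delta_k:=f(x_k)-f_*$ and $\theta:=\max\{1,\frac{p+1}{pq}\}$. Taking $z=y_{k+1}$ in \eqref{key} gives $f(x_{k+1})\le f(y_{k+1})+\delta u_k+bv_k$. Consequently, for some $C>1$ and all $k\ge k_0$,
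\[
\Delta_k=d_k+\Delta_{k+1}\le d_k+\delta u_k+bv_k+\sigma S_f(y_{k+1})^q\le C d_k^{1/\theta}.
\]
With $c:=C^{-\theta}$, this reads
\begin{equation}\label{rec}
\Delta_{k+1}\le\Delta_k-c\,\Delta_k^\theta .
\end{equation}
For $\theta=1$ this is the first assertion. For $\theta>1$ we may assume that all $\Delta_k$ are positive, since otherwise they are eventually zero. Convexity of $t\mapsto t^{1-\theta}$ then gives
\[
\Delta_{k+1}^{1-\theta}-\Delta_k^{1-\theta}\ge(\theta-1)\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})\ge(\theta-1)c.
\]
Summing, we get $\Delta_k\le\big((\theta-1)c\,(k-k_0)\big)^{-1/(\theta-1)}$ for $k>k_0$, where $\frac1{\theta-1}=\frac{pq}{p+1-pq}$.
\end{proof}

\begin{remark}
The proof in \cite{NN25} bounds $\Delta_{k+1}$ by two powers of $\Delta_k-\Delta_{k+1}$. That recurrence is implicit in $\Delta_{k+1}$ and is solved there by citing \cite[Lemma 6]{NN24}. Bounding $\Delta_k$ instead costs only the extra term $d_k$ and gives the explicit recursion \eqref{rec}. The way we solve \eqref{rec} is classical; see, e.g., \cite[Section 2.2]{Pol87}.
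\end{remark}

\end{document}
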